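\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Robust Learning with an Unknown Attack Budget via a Kraft Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Against an adversary with a known distortion budget, the optimal cross-entropy loss is a maximum conditional entropy, but the classifier attaining it depends on the budget. We determine how closely one classifier can approach this optimum at all budgets at once. The worst-case price is exactly $\log(1+I(X;Y))$, where $X$ and $Y$ are the clean features and label. This follows from a Kraft-type inequality on the losses at different budgets, which is always sufficient, and is necessary for an example on the real line. For Wasserstein attacks we find the best guarantee that the privacy-utility curve can supply. Knowing the radius within a fixed factor $\rho$ lowers the worst-case price for $m$ labels from $\log\log m$ to $\frac12\log\frac{\log m\,\log\rho}{2\pi}$, up to vanishing terms. With two unknown budgets, the price can be the full $\log m$.
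\end{abstract}

\section{Introduction}

Robust training~\cite{madry} begins by fixing the amount of distortion that an attacker may introduce. The attacker does not announce this budget, and models trained for one budget can perform poorly at others~\cite{houliu}. We ask how much of this degradation is unavoidable, even with a known data distribution and an unrestricted classifier.

Our starting point is the minimax theorem of Wang, Aeron, Rakin, Koike-Akino, and Moulin~\cite{wang}. If $\mc{D}(\epsilon)$ is the set of distributions that an attack with budget $\epsilon$ can produce, they show that
\begin{align*}
\min_q \max_{\nu\in\mc{D}(\epsilon)} \E_\nu[-\log q(Y|Z)] = \max_{\nu\in\mc{D}(\epsilon)} H_\nu(Y|Z) =: h(\epsilon).
\end{align*}
Their Figure~2 evaluates, on a five-letter example, rules designed for one budget against attacks with another. Each rule meets $h$ at its design budget and is suboptimal under mismatch. The natural strengthening of their theorem would give one rule that stays close to the whole curve.

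We find the limit of this strengthening. For every problem,
\begin{align*}
&\min_q \sup_{\epsilon\ge0}\Big\{\max_{\nu\in\mc{D}(\epsilon)} \E_\nu[-\log q(Y|Z)] - h(\epsilon)\Big\}\\
&\qquad \le \log\big(1+I(X;Y)\big),
\end{align*}
and we construct examples that approach equality at every level of mutual information. Both statements follow from Theorem~\ref{thm:kraft}, which also covers unequal tolerances at different budgets. Theorems~\ref{thm:curve} and~\ref{thm:ratio} give finer matching bounds for Wasserstein balls, where $h$ is concave. We also show that finely quantized sources attain the bound asymptotically under every norm, and that no comparable bound holds with two budget parameters.

The fixed-budget theorem belongs to a line of maximum entropy results that includes~\cite{grunwald,farnia}. Its value and optimizers have since been studied in~\cite{bhagoji,frank,trillos}, again for a given threat model. The conflict between clean and robust performance is examined in~\cite{tsipras,zhang}, and recently in terms of decision boundaries~\cite{morris} and estimation rates~\cite{zpy}. Mixing a standard and a robust model to ease this conflict is proposed in~\cite{bai}.

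Robustness across a continuum of budgets is pursued for neural networks in~\cite{houliu}. An obstruction to adapting to the attack radius appears in~\cite{hou}, where it concerns rates of nonparametric estimation. We know of no earlier tight bound on the price of an unknown budget in the cross-entropy game. Our methods are closest to those of universal source coding~\cite{ryabko,shtarkov,rissanen}, with which we compare in the Appendix, Section~\ref{sec:diff}.

\textbf{Notation:} Logarithms are natural, $h_2$ is the binary entropy function, and $e^{-\infty}=0$.

\section{Robust Learning with an Unknown Budget}

A \emph{problem} consists of finite sets $\mc{X}$ and $\mc{Y}$ with $|\mc{Y}|=m$, clean data $(X,Y)\sim\mu$, and a distortion $d:\mc{X}\times\mc{X}\to[0,\infty]$ that vanishes exactly on the diagonal. An attack is a channel $P_{Z|X,Y}$ with output in $\mc{X}$. As in~\cite{wang}, we consider the \emph{maximum} and \emph{expected} distortion constraints,
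\begin{align*}
\Pr[d(X,Z)\le\epsilon]=1 \qquad\text{and}\qquad \E[d(X,Z)]\le\epsilon.
\end{align*}
For either one, let $\mc{D}(\epsilon)$ be the resulting set of laws of $(Z,Y)$. These sets are closed, convex, and increasing in $\epsilon$, with $\mc{D}(0)=\{\mu\}$. Under expected distortion they are label-preserving Wasserstein balls with ground cost $d$.

A \emph{rule} is a conditional distribution $q(y|z)$. Its robust loss is the nondecreasing function
\begin{align*}
L_q(\epsilon):=\sup_{\nu\in\mc{D}(\epsilon)}\E_\nu[-\log q(Y|Z)].
\end{align*}
In this notation, \cite[Thm.~1]{wang} states that $\min_q L_q(\epsilon)=h(\epsilon)$ for each $\epsilon$, with the minimum attained. The \emph{price} of knowing only that the budget lies in a set $\mc{E}$ is
\begin{align*}
R(\mc{E}):=\min_q\sup_{\epsilon\in\mc{E}}\big[L_q(\epsilon)-h(\epsilon)\big],
\end{align*}
and we write $R$ for $R([0,\infty))$. The rules form a compact set, on which each $q\mapsto L_q(\epsilon)$ is lower semicontinuous. Hence the minimum exists, and the finite intersection property gives
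\begin{align}\label{eq:finite}
R(\mc{E})=\sup\{R(\mc{E}'):\mc{E}'\subset\mc{E}\text{ finite}\}.
\end{align}

\section{The Privacy-Utility Curve}

The function $h$ is the privacy-utility curve of~\cite{calmon}: the largest uncertainty about $Y$ that a release with distortion $\epsilon$ can leave. It is nondecreasing, and
\begin{align}\label{eq:range}
H(Y|X)=h(0)\le h(\epsilon)\le H(Y).
\end{align}
Under expected distortion it is also concave, since $H(Y|Z)$ is concave in the joint law. Two standard tools turn information about this curve into rules.

\subsection{Mixtures of Decision Rules}

The first is the mixture bound for logarithmic loss (see, e.g.,~\cite{vovk}), combined with Jensen's inequality.

\begin{lemma}\label{lem:mix}
Let $q_j$ be finitely many rules, with weights $w_j\ge0$ of sum at most one. Any rule $q\ge\sum_j w_jq_j$ satisfies
\begin{align*}
e^{-L_q(\epsilon)}\ge\sum_j w_je^{-L_{q_j}(\epsilon)}\quad\text{for all }\epsilon.
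\end{align*}
\end{lemma}
\begin{proof}
Fix $\nu\in\mc{D}(\epsilon)$ and discard the terms that vanish on the right. The map $(t_j)\mapsto-\log\sum_j w_je^{-t_j}$ is concave and increasing. Apply Jensen's inequality with $t_j=-\log q_j(Y|Z)$, and then take the supremum over $\nu$.
\end{proof}

\subsection{Supporting Lines}

A \emph{majorant} of $h$ is an affine function $T(\epsilon)=a+\lambda\epsilon$ with $T\ge h$ on $[0,\infty)$. Necessarily $\lambda\ge0$. The second tool is the penalized form of the minimax theorem; see~\cite{trillos} for duality of this kind on general spaces.

\begin{lemma}\label{lem:line}
Under expected distortion, every majorant $T$ admits a rule $q$ with $L_q\le T$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
Consider the payoff $\E[-\log q(Y|Z)-\lambda d(X,Z)]$ over channels that use only finite distortions and rules with $q\ge\delta/m$. Both sets are compact and convex. The payoff is continuous, linear in the channel, and convex in the rule. Against a given channel, the rule $(1-\delta)P_{Y|Z}+\delta/m$ has payoff at most
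\begin{align*}
H(Y|Z)-\lambda\E[d(X,Z)]-\log(1-\delta)\le a-\log(1-\delta).
\end{align*}
Exchanging minimum and maximum~\cite{sion} gives one rule $q_\delta$ with $L_{q_\delta}\le T-\log(1-\delta)$. Take a limit point as $\delta\to0$.
\end{proof}

\section{Main Results -- Tight Limits on Robustness to All Budgets}

The losses that can be guaranteed simultaneously are governed by one inequality.

\begin{theorem}\label{thm:kraft}
(a) Take any problem, either constraint, and budgets $\epsilon_0<\dots<\epsilon_k$. Put $N_i=e^{h(\epsilon_i)}$ and $N_{-1}=0$. If $f_0\le\dots\le f_k\le\infty$ satisfy
\begin{align}\label{eq:kraft}
\sum_{i=0}^k (N_i-N_{i-1})\,e^{-f_i}\le1,
\end{align}
then some rule has $L_q(\epsilon_i)\le f_i$ for all $i$.

(b) Let $0=n_{-1}<n_0<\dots<n_k=m$ be integers and let $\eta>0$. There is a problem with $m$ equiprobable labels, $\mc{X}\subset\mathbb{R}$, and $d(x,z)=|x-z|$, and there are budgets $0=\epsilon_0<\dots<\epsilon_k$, such that under either constraint every rule satisfies
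\begin{align}\label{eq:converse}
\sum_{i=0}^k (n_i-n_{i-1})\,e^{-L_q(\epsilon_i)}\le1.
\end{align}
Here $h(\epsilon_i)=\log n_i$ under maximum distortion, and $0\le h(\epsilon_i)-\log n_i\le\eta$ under expected distortion.
\end{theorem}
\begin{proof}
Given in the Appendix, Section~\ref{sec:pf1}.
\end{proof}

One may read $N_i$ as the effective number of labels that an attack with budget $\epsilon_i$ can confuse. Raising the budget from $\epsilon_{i-1}$ to $\epsilon_i$ adds $N_i-N_{i-1}$ candidates, each needing a codeword of length $f_i$, and~\eqref{eq:kraft} is Kraft's inequality for this code. Part~(a) says that this count suffices whatever the geometry. Part~(b) gives a problem whose achievable losses, under maximum distortion, are exactly those described by~\eqref{eq:kraft}.

\begin{corollary}\label{cor:price}
Under either constraint and for every $I>0$, the supremum of $R$ over problems with $I(X;Y)\le I$ equals
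\begin{align*}
\log(1+I).
\end{align*}
The supremum $R_m$ over problems with $m$ labels satisfies
\begin{align}\label{eq:Rm}
\log\Big(1+\frac12+\dots+\frac1m\Big)\le R_m\le\log(1+\log m).
\end{align}
\end{corollary}
\begin{proof}
The targets $f_i=h(\epsilon_i)+t$ satisfy~\eqref{eq:kraft} when
\begin{align*}
e^t=1+\sum_{i=1}^k\Big(1-\frac{N_{i-1}}{N_i}\Big)\le1+\log\frac{N_k}{N_0}.
\end{align*}
With~\eqref{eq:finite} and~\eqref{eq:range}, this proves both upper bounds. For the lower bounds, use part~(b) with $n_i=n_0+i$. Then $I(X;Y)=\log(m/n_0)$, and~\eqref{eq:converse} gives
\begin{align*}
e^{R+\eta}\ge1+\sum_{n=n_0+1}^m\frac1n.
\end{align*}
Take $n_0=1$ for~\eqref{eq:Rm}. For the first claim, take $m=\lfloor n_0e^I\rfloor$ and let $n_0\to\infty$. In both cases $\eta$ is arbitrary.
\end{proof}

We do not determine $R_m$ exactly, but the two sides of~\eqref{eq:Rm} differ by $O(1/\log m)$. For $m=1000$ they are about $2.01$ and $2.07$, while $\log m\approx6.91$.

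\subsection{Refinement for Wasserstein Balls}

Under expected distortion, Lemma~\ref{lem:line} controls a rule beyond its design budget, so the shape of $h$ matters as well as its range. Let $h$ be any bounded, nondecreasing, concave function on $[0,\infty)$. For a finite set $\mc{E}\subset(0,\infty)$ and tolerances $r:\mc{E}\to[0,\infty)$, define
\begin{align*}
\kappa(h,r):=\inf\Big\{\sum_j w_j:\ \sum_j w_je^{-T_j}\ge e^{-h-r}\text{ on }\mc{E}\Big\},
\end{align*}
where the infimum is over finite families of majorants $T_j$ and weights $w_j\ge0$. This is a fractional covering number of the curve by lines. It is unchanged when a constant is added to $h$.

\begin{theorem}\label{thm:curve}
Consider the expected distortion constraint.

(a) Every problem with curve $h$ has a rule with
\begin{align*}
L_q(\epsilon)-h(\epsilon)\le r(\epsilon)+\log\kappa(h,r)\quad\text{for all }\epsilon\in\mc{E}.
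\end{align*}

(b) For all $h,\mc{E},r$ as above and $\eta>0$, there are a constant $C$ and a problem with curve $\tilde h$ such that $|\tilde h-h-C|\le\eta$ on $[\eta,\infty)$ and every rule has, for some $\epsilon\in\mc{E}$,
\begin{align*}
L_q(\epsilon)-\tilde h(\epsilon)\ge r(\epsilon)+\log\kappa(h,r)-\eta.
\end{align*}
\end{theorem}
\begin{proof}
Given in the Appendix, Section~\ref{sec:pf2}.
\end{proof}

Thus, for every shape of curve, no method has a better worst-case guarantee than averaging the rules of Lemma~\ref{lem:line} with fixed weights. This includes methods that try to infer the budget from the perturbed input.

Maximizing over curves gives the value of knowing the budget approximately. For $\rho>1$, let $R_m(\rho)$ be the supremum of $R([b,\rho b])$ over all $b>0$ and all problems with $m$ labels, under expected distortion.

\begin{theorem}\label{thm:ratio}
Let $m\to\infty$. If $\rho$ is fixed, or more generally if $\log\rho=o(\log m)$ and $\log m\,\log\rho\to\infty$, then
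\begin{align*}
R_m(\rho)=\frac12\log\frac{\log m\,\log\rho}{2\pi}+o(1).
\end{align*}
If instead $\log m=o(\log\rho)$, then $R_m(\rho)=\log\log m+o(1)$.
\end{theorem}
\begin{proof}
Given in the Appendix, Section~\ref{sec:pf3}.
\end{proof}

Under maximum distortion, the same knowledge is asymptotically worthless. In Theorem~\ref{thm:kraft}(b) with $n_i=i+1$, replace $|x-z|$ by the metric $|x-z|^\beta$. For small $\beta>0$, the budgets $\epsilon_1^\beta,\dots,\epsilon_k^\beta$ lie within a factor $\rho$ and define the same attack sets as before. Their price is at least $\log\sum_{n=2}^m1/n=\log\log m-o(1)$.

\section{Consequences of the Main Results}

\subsection{The Exact Tradeoff with Clean Data Loss}

Fix a budget $\epsilon>0$ and put $\Delta=h(\epsilon)-h(0)$. It is shown in~\cite[Sec.~V-B]{wang} that a minimax rule has clean excess loss at most $\Delta$. Theorem~\ref{thm:kraft} extends this point to the whole worst-case frontier. A clean excess of at most $r_0\ge0$ and a robust excess of at most $r_1\ge0$ are achievable together whenever
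\begin{align}\label{eq:two}
e^{-r_0}+(1-e^{-\Delta})\,e^{-r_1}\le1.
\end{align}
This is part~(a) if $r_0\le\Delta+r_1$, and otherwise the minimax rule suffices. By part~(b), for every rational $e^\Delta>1$ there is a maximum distortion problem in which~\eqref{eq:two} is necessary. Exact robust optimality can therefore cost the full $\Delta$ on clean data, yet both excesses can always be kept below one bit.

Tuning the design budget cannot replace mixing. In the example of part~(b) under maximum distortion, suppose that $q$ is optimal at $\epsilon_i$. The terms of~\eqref{eq:converse} up to index $i$ then already sum to at least one. Hence $L_q(\epsilon_j)=\log n_i$ for $j\le i$, and $L_q(\epsilon_j)=\infty$ for $j>i$. Each such rule has excess at least $I(X;Y)$ at some budget, while $R\le\log(1+I(X;Y))$.

\subsection{Rate-Distortion Sources}

The lower bound is not confined to specially built examples. Let $X=Y$, which is the rate-distortion case of~\cite{wang}. Suppose that $\mc{X}$ lies in an abelian group and $d(x,z)=\phi(z-x)<\infty$. Take a finite set $B$ of shifts with $X+B\subset\mc{X}$ almost surely, and a real function $\bar h\ge h$. Let $U$ be independent of $X$, with
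\begin{align*}
\Pr[U=u]=\frac{e^{-\bar h(\phi(u))}}{S},\qquad S=\sum_{u\in B}e^{-\bar h(\phi(u))}.
\end{align*}
Shifting by $u$ is an attack with budget $\phi(u)$ under either constraint. Averaging these attacks gives
\begin{align*}
R+\E[\bar h(\phi(U))]\ge H(X|X+U)=H(U)-I(U;X+U).
\end{align*}
Since $H(U)=\log S+\E[\bar h(\phi(U))]$, we obtain
\begin{align}\label{eq:shift}
R\ge\log S-\big[H(X+U)-H(X)\big].
\end{align}

\begin{proposition}\label{prop:highres}
Fix a norm on $\mathbb{R}^D$ and a random vector $V$ with a bounded, compactly supported density. Let $X=Y=\lfloor NV\rfloor$, and let $\mc{X}\subset\mathbb{Z}^D$ be finite and contain all lattice points within distance $N/\log N$ of the support of $X$. Under maximum distortion in this norm, as $N\to\infty$,
\begin{align*}
R=\log\big(1+I(X;Y)\big)-o(1).
\end{align*}
\end{proposition}
\begin{proof}
Let $M(\epsilon)$ count the lattice points of norm at most $\epsilon$. Apply~\eqref{eq:shift} with $\bar h=\log M$ and $B=\{u\in\mathbb{Z}^D:\|u\|\le N/\log N\}$. If $1=M_0<\dots<M_J=|B|$ are the successive values of $M$, then $S=1+\sum_{j=1}^J(1-M_{j-1}/M_j)$. As $M(\epsilon)$ is asymptotic to a constant times $\epsilon^D$, we have $M_{j-1}/M_j\to1$. Hence $S\sim\log|B|\sim D\log N$.

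Let $W$ be independent and uniform on $[0,1)^D$. The densities of $(X+W)/N$ and $(X+U+W)/N$ are uniformly bounded, are supported in a fixed compact set, and converge in $L^1$ to the density of $V$. Their differential entropies, $H(X)-D\log N$ and $H(X+U)-D\log N$, thus have the same finite limit. So the bracket in~\eqref{eq:shift} tends to zero, and $1+I(X;Y)\sim S$. Corollary~\ref{cor:price} gives the upper bound.
\end{proof}

The numerical example in~\cite{wang} uses expected squared distance on the integers. For that constraint and the sources above with $D=1$, the Gaussian bound on the entropy of the integer $Z-X$ allows $\bar h(\epsilon)=\frac12\log(2\pi e(\epsilon+\frac1{12}))$. Then $S\sim\sqrt{2/(\pi e)}\,\log N$, so $R$ is asymptotically within $\frac12\log(\pi e/2)<0.73$ of the bound in Corollary~\ref{cor:price}.

\subsection{Necessity of a Single Budget Parameter}

Theorem~\ref{thm:kraft}(a) relies on the attack sets being nested. Different perturbation types are known to conflict~\cite{tramer}. With two unknown budgets, the conflict can be total.

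\begin{proposition}\label{prop:twobudgets}
Let $m\ge2$ be a power of two. There is a data distribution in Euclidean space with $m$ labels, and there are $m$ threat models of the form
\begin{align*}
\|Z-X\|_\infty\le\epsilon_j\quad\text{and}\quad\|Z-X\|_1\le\epsilon'_j,
\end{align*}
each admitting a rule with zero robust loss, such that every rule has loss at least $\log m$ in one of them.
\end{proposition}
\begin{proof}
Take vectors $v_1,\dots,v_m$ with disjoint supports, where $v_j$ has $9^j$ nonzero entries, all equal to $3^{-j}$. Set $\epsilon_j=\|v_j\|_\infty=3^{-j}$ and $\epsilon'_j=\|v_j\|_1=3^j$. Identify $a\in\{0,1\}^m$ with $\sum_j a_jv_j$. Let $g_1,\dots,g_m$ list the elements of $\mc{Y}=\mathbb{F}_2^{\log_2m}$, and let $s(a)=\sum_j a_jg_j$ be the Hamming syndrome. Take $X$ uniform on the words of odd weight and $Y=s(X)$.

Two distinct data points differ in two positions $i<i'$. Their $\ell_\infty$ distance is at least $3^{-i}$, and their $\ell_1$ distance is at least $3^{i'}$. A common perturbation in model $j$ would require $3^{-i}\le2\cdot3^{-j}$ and $3^{i'}\le2\cdot3^j$, that is, $i'\le j\le i$. This is impossible, so zero loss is achievable in each model.

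Flipping position $j$ is allowed in model $j$. It makes $Z$ uniform on the words of even weight, with $Y=s(Z)+g_j$. For uniformly random $j$, the label is uniform and independent of $Z$. The average of the $m$ losses is therefore at least $\log m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kraft}}\label{sec:pf1}

\begin{proof}[Proof of (a)]
Let $q_j$ be a minimax rule for $\epsilon_j$, so that $e^{-L_{q_j}(\epsilon_i)}\ge1/N_j$ for $i\le j$. Put $f_{k+1}=\infty$ and
\begin{align*}
w_j=N_j\big(e^{-f_j}-e^{-f_{j+1}}\big)\ge0.
\end{align*}
Summation by parts shows that $\sum_j w_j$ is the left side of~\eqref{eq:kraft}. Hence there is a rule $q\ge\sum_j w_jq_j$, and Lemma~\ref{lem:mix} gives $e^{-L_q(\epsilon_i)}\ge\sum_{j\ge i}w_j/N_j=e^{-f_i}$.
\end{proof}

\begin{proof}[Proof of (b)]
The features are the chains
\begin{align*}
A=(A_0\subset A_1\subset\dots\subset A_k=\mc{Y}),\qquad |A_i|=n_i,
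\end{align*}
with the convention $A_{-1}=\varnothing$. Let $X$ be a uniformly random chain, and let $Y$ be uniform on its smallest set. A \emph{level-$i$ cluster} consists of all chains with a given $(A_i,\dots,A_k)$. Level-$0$ clusters are single points. For $i\ge1$, each level-$i$ cluster is a union of $\binom{n_i}{n_{i-1}}\ge2$ clusters of level $i-1$.

Choose $\delta\in(0,1/2)$ with $h_2(\delta)+\delta\log m\le\eta$. We place the chains on the line recursively, starting from $\epsilon_0=0$. Suppose that each cluster of level $i-1$ has been laid out with diameter $\epsilon_{i-1}$. Arrange those forming a level-$i$ cluster in a row, with gaps $1+2\epsilon_{i-1}/\delta$, and let $\epsilon_i$ be the resulting diameter. The gaps increase with the level, so distinct level-$i$ clusters are more than $2\epsilon_i/\delta$ apart.

If $|Z-X|\le\epsilon_i/\delta$, the level-$i$ cluster nearest to $Z$ is that of $X$, and it specifies a set of $n_i$ labels containing $Y$. With budget $\epsilon_i$, this event is certain under maximum distortion, so $h(\epsilon_i)\le\log n_i$. Under expected distortion it has probability at least $1-\delta$, by Markov's inequality. Conditioning on its indicator gives $h(\epsilon_i)\le\log n_i+\eta$. These bounds would also hold if $Z$ could be any real number.

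For $i\ge1$, let the attacker draw $Z$ uniformly from those chains $A$ in the level-$i$ cluster of $X$ for which $Y\notin A_{i-1}$. For $i=0$, let $Z=X$. This attack respects the budget $\epsilon_i$ under both constraints. The law of $(Z,Y)$ is invariant under permutations of the labels, and is supported on the pairs $(A,y)$ with $y\in A_i\setminus A_{i-1}$. The permutations act transitively on these pairs, so the law is uniform. By Jensen's inequality, with $A$ a uniformly random chain,
\begin{align*}
e^{-L_q(\epsilon_i)}\le\E[q(Y|Z)]=\frac{\E\big[q(A_i\setminus A_{i-1}\,|\,A)\big]}{n_i-n_{i-1}}.
\end{align*}
The sets $A_i\setminus A_{i-1}$ partition $\mc{Y}$, which proves~\eqref{eq:converse}.

Finally, apply~\eqref{eq:converse} to a minimax rule for $\epsilon_i$. Its loss is at most $h(\epsilon_i)$ at each of $\epsilon_0,\dots,\epsilon_i$, so $n_ie^{-h(\epsilon_i)}\le1$. This is the remaining bound $h(\epsilon_i)\ge\log n_i$.
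\end{proof}

\section{Proof of Theorem~\ref{thm:curve}}\label{sec:pf2}

Write $\mc{E}=\{\epsilon_1<\dots<\epsilon_k\}$. The first lemma is the dual of the covering problem. The second turns dual solutions into classification problems.

\begin{lemma}\label{lem:dual}
There are real numbers $n_1,\dots,n_k\ge0$ such that $\sum_i n_ie^{-T(\epsilon_i)}\le1$ for every majorant $T$, and
\begin{align*}
\sum_i n_ie^{-h(\epsilon_i)-r(\epsilon_i)}=\kappa(h,r).
\end{align*}
\end{lemma}
\begin{proof}
For $v\in\mathbb{R}^k$, let $\Phi(v)$ be the infimum defining $\kappa$, with $v$ in place of $e^{-h-r}$. It is finite because the constant $\sup h$ is a majorant, and it is sublinear. By the Hahn--Banach theorem, some linear functional $\sum_i n_iv_i\le\Phi(v)$ has equality at $v=e^{-h-r}$. Since $\Phi$ vanishes on nonpositive vectors, each $n_i\ge0$. Also $\Phi(e^{-T})\le1$ for every majorant $T$.
\end{proof}

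A \emph{profile} is a function $\phi:\mathbb{Z}_m\to(0,\infty]$. A finite list of profiles defines the following problem. The label $Y$ is uniform on $\mathbb{Z}_m$, and $X=x_Y$ for distinct points $x_y$. For each profile $\phi$ and each $t\in\mathbb{Z}_m$, add a point $z_{\phi,t}$ with $d(x_y,z_{\phi,t})=\phi(y-t)$. All other distortions between distinct points are infinite. Sums over $u$ below are restricted to $\phi(u)<\infty$.

\begin{lemma}\label{lem:profile}
Under expected distortion, this problem and its curve $\tilde h$ have the following properties.

(i) If $T(\epsilon)=a+\lambda\epsilon$ with $a,\lambda\ge0$, and $\sum_u e^{-T(\phi(u))}\le1$ for every profile in the list, then $\tilde h\le T$.

(ii) For every rule $q$ and every profile in the list,
\begin{align*}
\sum_u e^{-L_q(\phi(u))}\le1.
\end{align*}
\end{lemma}
\begin{proof}
For (i), there is a rule with $q(y|x_y)=1$ and $q(y|z_{\phi,t})\ge e^{-T(\phi(y-t))}$ whenever $\phi(y-t)$ is finite. Its loss is pointwise at most $T(d(X,Z))$, so $\tilde h\le L_q\le T$.

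For (ii), the attack $Z=z_{\phi,Y-u}$ has distortion $\phi(u)$. Jensen's inequality gives
\begin{align*}
e^{-L_q(\phi(u))}\le\frac1m\sum_t q(t+u\,|\,z_{\phi,t}).
\end{align*}
Sum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
For (a), take a feasible family $(w_j,T_j)$ of total weight $w$. Mix the corresponding rules of Lemma~\ref{lem:line} with weights $w_j/w$. By Lemma~\ref{lem:mix}, $L_q\le h+r+\log w$ on $\mc{E}$. Let $w\to\kappa(h,r)$ and take a limit point of the rules.

For (b), take $n_i$ from Lemma~\ref{lem:dual}. Since $h$ is bounded, monotone, and continuous on $(0,\infty)$, there is a finite set $G\subset(0,\infty)$ such that every $\epsilon\ge\eta$ has some $g\in G$ with $g\le\epsilon$ and $h(g)\ge h(\epsilon)-\eta/2$. For large $K$, put $m=\lceil Ke^{\sup h}\rceil$ and use these profiles, with all unspecified values infinite:
\begin{itemize}
\item one that takes each value $\epsilon_i$ exactly $\lfloor Kn_i\rfloor$ times;
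\item for each $g\in G$, one that takes the value $g$ exactly $\lfloor Ke^{h(g)}\rfloor$ times.
\end{itemize}
The first exists because the constant majorant gives $\sum_i n_i\le e^{\sup h}$.

Once $h(0)+\log K\ge0$, Lemma~\ref{lem:profile}(i) applies to $T+\log K$ for every majorant $T$ of $h$. Taking supporting lines shows that $\tilde h\le h+\log K$ on $(0,\infty)$. Lemma~\ref{lem:profile}(ii), applied to a minimax rule for $g\in G$, shows that $\tilde h(g)\ge\log\lfloor Ke^{h(g)}\rfloor$. By monotonicity, $|\tilde h-h-\log K|\le\eta$ on $[\eta,\infty)$ for large $K$.

Given a rule $q$, let $t=\max_{\mc{E}}(L_q-\tilde h-r)$. Then $L_q\le h+\log K+r+t$ on $\mc{E}$, and Lemma~\ref{lem:profile}(ii) for the first profile gives
\begin{align*}
e^t\ge\sum_i\frac{\lfloor Kn_i\rfloor}{K}\,e^{-h(\epsilon_i)-r(\epsilon_i)}.
\end{align*}
The right side does not depend on $q$ and tends to $\kappa(h,r)>0$ as $K\to\infty$.
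\end{proof}

\section{Proof of Theorem~\ref{thm:ratio}}\label{sec:pf3}

Put $c=\log m/\log\rho$ and $\ell=\sqrt{\log m\,\log\rho}$. In the first regime $c,\ell\to\infty$, and in the second $c\to0$.

\begin{proof}[Lower bound]
We use the budgets $[1/\rho,1]$. Let $W$ have the gamma density $c^cw^{c-1}e^{-cw}/\Gamma(c)$. Take the single profile given by
\begin{align*}
\Pr[W\le\phi(u)]=u/m\quad(1\le u<m),\qquad\phi(0)=\infty.
\end{align*}
For $t\in[1/\rho,1]$, the line
\begin{align*}
T_t(\epsilon)=\log m+c\log t+c(1/t-1)\epsilon
\end{align*}
has nonnegative slope and intercept. The quantiles $\phi(u)$ cut $(0,\infty)$ into cells of probability $1/m$. Comparing each quantile with the cell to its left gives
\begin{align*}
\sum_u e^{-T_t(\phi(u))}\le m\,\E\big[e^{-T_t(W)}\big]=1,
\end{align*}
where we used $\E[e^{-\lambda W}]=(1+\lambda/c)^{-c}$. By Lemma~\ref{lem:profile}(i),
\begin{align*}
\tilde h(t)\le T_t(t)=\log m+c(\log t+1-t)=:\bar h(t).
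\end{align*}
On $[1/\rho,1]$, the function $e^{-\bar h}$ is nonincreasing and at most one. Now apply Lemma~\ref{lem:profile}(ii), and compare each quantile with the cell to its right. At most one cell meeting $[1/\rho,1]$ is missed, so
\begin{align*}
e^{R([1/\rho,1])}&\ge\sum_{u:\,1/\rho\le\phi(u)\le1}e^{-\bar h(\phi(u))}\\
&\ge m\,\E\big[e^{-\bar h(W)}\mathbf{1}\{1/\rho\le W\le1\}\big]-1\\
&=\frac{c^ce^{-c}}{\Gamma(c)}\log\rho-1.
\end{align*}
In the first regime, Stirling's formula makes this $(1+o(1))\ell/\sqrt{2\pi}$. In the second, $\Gamma(c)\sim1/c$ makes it $(1+o(1))\log m$.
\end{proof}

\begin{proof}[Upper bound]
Corollary~\ref{cor:price} covers the second regime. For the first, fix any problem and any budgets $\epsilon_1<\dots<\epsilon_k$ in $[b,\rho b]$. By~\eqref{eq:finite} and Theorem~\ref{thm:curve}(a), it suffices to bound $\kappa=\kappa(h,0)$ uniformly.

Let $T_j(\epsilon)=a_j+\lambda_j\epsilon$ support $h$ at $\epsilon_j$. Then $0\le h(0)\le a_j\le h(\epsilon_j)\le\log m$. Put $B_{ij}=T_j(\epsilon_i)-h(\epsilon_i)\ge0$. With $n_i$ from Lemma~\ref{lem:dual}, the numbers $p_i=n_ie^{-h(\epsilon_i)}/\kappa$ form a probability vector, and $\sum_i p_ie^{-B_{ij}}\le1/\kappa$ for every $j$. Average over $j$ with the same weights, and apply the arithmetic-geometric mean inequality to the terms $(i,j)$ and $(j,i)$. This gives
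\begin{align}\label{eq:energy}
\frac1\kappa\ge\sum_{i,j}p_ip_j\,e^{-(B_{ij}+B_{ji})/2}.
\end{align}

We bound this symmetric kernel below by a truncated Gaussian one. For $i<j$, put $\alpha=a_j-a_i$ and $u=\log(\epsilon_j/\epsilon_i)$. Concavity and $B_{ij}\ge0$ give $\alpha\ge(\lambda_i-\lambda_j)\epsilon_i\ge0$. Hence
\begin{align*}
B_{ij}+B_{ji}=(\lambda_i-\lambda_j)(\epsilon_j-\epsilon_i)\le\alpha(e^u-1)\le\alpha ue^u.
\end{align*}
Introduce the coordinates
\begin{align*}
s_i=\frac12\Big(\frac{a_i}{\sqrt c}+\sqrt c\,\log\frac{\epsilon_i}{b}\Big)\in[0,\ell].
\end{align*}
Then $\alpha u\le(s_j-s_i)^2$ and $u\le2(s_j-s_i)/\sqrt c$. Set $\tau=\min\{\sqrt c,\ell\}^{1/2}$ and $\theta=e^{4\tau/\sqrt c}$. We have shown that
\begin{align*}
B_{ij}+B_{ji}\le\theta(s_i-s_j)^2\quad\text{whenever }|s_i-s_j|\le2\tau.
\end{align*}

Let $g(t)=(2\theta/\pi)^{1/4}e^{-\theta t^2}\mathbf{1}\{|t|\le\tau\}$. The integral $\int g(t-s)g(t-s')\,dt$ is at most $e^{-\theta(s-s')^2/2}$, and it vanishes if $|s-s'|>2\tau$. Thus~\eqref{eq:energy} and the Cauchy--Schwarz inequality on $[-\tau,\ell+\tau]$ give
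\begin{align*}
\frac1\kappa\ge\int\Big(\sum_i p_i\,g(t-s_i)\Big)^2dt\ge\frac{\big(\int g\big)^2}{\ell+2\tau}.
\end{align*}
Here $\tau\to\infty$, $\tau=o(\ell)$, and $\theta\to1$, so $(\int g)^2\to\sqrt{2\pi}$. Therefore $\kappa\le(1+o(1))\ell/\sqrt{2\pi}$, with an error term that depends only on $m$ and $\rho$.
\end{proof}

\section{Differences versus Universal Source Coding}\label{sec:diff}

In one symmetric case, the price is a classical coding quantity. Let $X=Y$ be uniform on a finite abelian group $\mc{X}$, with $d(x,z)=\phi(z-x)<\infty$. Taking $B=\mc{X}$ and $\bar h=h$ in~\eqref{eq:shift} gives $R\ge\log S$. The rule $q(y|z)=e^{-h(\phi(z-y))}/S$ attains this bound, because $\E[h(d(X,Z))]\le h(\epsilon)$ under either constraint. Thus
\begin{align*}
R=\log\sum_{u\in\mc{X}}e^{-h(\phi(u))}.
\end{align*}
This is Shtarkov's normalized maximum likelihood construction~\cite{shtarkov}, applied to the perturbation $Z-X$.

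Our growth rates also have precedents in coding. Ryabko~\cite{ryabko} found the redundancy of sources with $m$ ordered probabilities, which is $\log\log m+O(1)$. The factor $\frac12$ and the constant $2\pi$ in Theorem~\ref{thm:ratio} parallel Rissanen's formula for a smooth one-parameter family~\cite{rissanen}.

Those results treat a specified family of sources. Here the attacker also controls the distribution of the classifier's observation, and the comparison is between worst-case expected losses. The curve $h$ need not be smooth, and the data need not have a product structure. A uniform mixture of minimax rules, one for each unit interval of values of $h$, already gives $R\le\log(1+I(X;Y))+O(1)$. The results above remove that additive constant, identify the full region of guarantees, and show that label-preserving attacks attain its boundary.

\end{document}
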